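# The Effective Sample Size of Distributed Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed distillation aims to pool the data of many devices by making their models agree on a public, unlabeled reference dataset. We determine how much data this pools for deep ReLU networks with weight decay. Suppose that $N$ devices hold $m$ examples each, with high-dimensional inputs of bounded density, and that $E$ private inputs have a near-copy in the reference dataset. We prove that every near-minimizer of the distillation objective is matched in test loss by a single device with $\tilde O(m+E)$ examples and no communication. This holds for every agreement penalty, communication graph and reference dataset, and it is tight up to logarithmic factors. Hence, agreement pools private data only to the extent that the reference dataset discloses it. On some tasks that weight sharing solves, the soft-decisions learned by distillation are no better than a coin toss. For $N\ge m$, closing this gap with a data-independent reference dataset takes $N^{\Theta(d)}$ points in dimension $d$, and a covering code attains this order. For networks in the kernel regime, we prove a similar ceiling for every iterate of training, without weight decay.

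## 1 Introduction

An edge device rarely holds enough data to train an accurate deep neural network (DNN). On-device learning is valuable because $N$ devices with $m$ examples each can, in principle, act as one learner with $Nm$ examples. Federated Learning (FL) [2] and Distributed-SGD (D-SGD) pursue this by sharing weights, which requires large messages and a common architecture.

Bistritz, Mann and Bambos [1] proposed Distributed Distillation (D-Distillation) as an alternative, building on [3, 4]. Each device fits its private data while its soft-decisions on a public reference dataset are pulled toward those of the other devices. They showed that the gradients of the resulting losses vanish on any strongly connected graph.

This leaves open how much the devices learn. One experiment in [1] ends 8 accuracy points below D-SGD. The authors expected performance to keep improving with the number of devices. They also suggested that a better designed reference dataset, possibly based on coding theory, could help close the gap. We study both questions: how many examples is the network of devices worth, and what must the reference dataset look like for it to be worth all $Nm$?

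### 1.1 A Ceiling on Distributed Distillation

We call a private input *exposed* if the reference dataset contains a near-copy of it. Our main result is that, up to logarithmic factors, the network is worth

$$\text{the examples of one device}\;+\;\text{the exposed examples}.$$

The size of the reference dataset does not enter this formula. If it is chosen independently of the private data, then with high probability even $2^d$ points expose nothing.

The reason is that a device has two ways to satisfy the objective. It can learn the concept common to all devices, or it can memorize its own examples in a way that leaves no trace on the reference dataset. Every device pays for the weights that encode the common concept, while only one device pays for memorizing a given example. Therefore the objective rejects any concept that costs more than memorizing one private dataset, however large $N$ is.

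The main technical challenge is to find the cost of this hidden memorization. We show that, up to logarithmic factors, it is no greater than the cost of fitting random labels on the same points.

### 1.2 Previous Work

The analysis in [1] concerns stationarity and consensus, as does the recent analysis of asynchronous gossip distillation in [5]. The closest statistical results are for kernel regression. Afonin and Karimireddy [6] showed that alternating distillation between two agents degrades their models. Park, Hong and Hwang [7] proved that a kernel version of FedMD [8] nearly attains the centralized minimax rate. In every round, their algorithm replaces each model by one in the span of the public points, which erases what the device has memorized. We study methods in which one model both fits the private data and agrees with its peers. Our main theorem allows finite width and training of all layers, and its obstruction is present even with identical architectures and i.i.d. data.

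Sodhani et al. [9] observed empirically, in a different data setting, that co-distillation often gains little from additional models. Counting a regularizer $N$ times is analogous to counting a prior $N$ times in a product of posteriors, which the Bayesian committee machine corrects [10].

Bubeck, Eldan, Lee and Mikulincer [11] approximately fit $p$ nearly orthogonal points with total weight $\tilde O(\sqrt p)$, and showed that this is optimal. Their network is not required to vanish away from the data. Summing localized bumps does achieve that, but the resulting weight bound is linear in $p$ [12]. Our construction has both properties. It uses the Fourier representation and sampling argument of Barron [13], with a trigonometric polynomial inspired by Riesz products on dissociated sets [14]. The truncated Gaussian mixture in Section 13 follows an idea from the study of distance matrices [15].

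## 2 Problem Formulation

There are $N\ge2$ devices and $K$ classes. All inputs lie in the unit ball $\mathcal B\subset\mathbb R^d$. Device $n$ holds the private data $\mathcal D_n=\{(x_i^n,y_i^n)\}_{i=1}^m$, and all devices know a reference dataset $\mathcal D_r\subset\mathcal B$ of size $Q$. We assume that $m\ge d$ and $(2Nm+1)^2\le2^d$, and write $\Lambda=\log(Nm)$.

**Definition 1.** A random vector in $\mathbb R^d$ is *$\sigma$-spread* if its density is at most that of the uniform distribution on a ball of radius $\sigma$. We assume that the $Nm$ private inputs are independent and $\sigma$-spread.

For example, any distribution becomes $\sigma$-spread after adding independent noise that is uniform on a ball of radius $\sigma$. The inputs need not be identically distributed, and the labels are arbitrary.

Device $n$ has a fully connected ReLU network with $L\ge3$ affine layers, weights and biases $\boldsymbol\theta^n$, and logit function $f_n:\mathcal B\to\mathbb R^K$. Layer sizes may differ between devices. Every hidden layer has at least $2K$ units, and the *width* of a device is the size of its first hidden layer.

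Let $s$ be the softmax function and let $\ell(u,y)=-\log s_y(u)$ be the cross-entropy. A function $f$ has *margin* $U$ on $(x,y)$ if the logit of $y$ exceeds all others by at least $U$, in which case $\ell(f(x),y)\le Ke^{-U}$. For a distribution $P$ of labeled examples, the test loss and the soft error are

$$\mathcal R(f)=\mathbb E_P\{\ell(f(x),y)\},\qquad \mathrm{err}(f)=\mathbb E_P\{1-s_y(f(x))\}.$$

Minimizing the average test loss is the goal set in [1]. The soft error is the probability of a mistake when the class is drawn from the soft-decision.

**Definition 2.** An *agreement penalty* is a function $\Psi(\boldsymbol\theta)\in[0,\infty]$ that is zero whenever $f_1,\dots,f_N$ coincide on $\mathcal D_r$. For a weight decay parameter $\lambda>0$, the training objective is

$$J(\boldsymbol\theta)=\sum_{n=1}^N\sum_{i=1}^m\ell(f_n(x_i^n),y_i^n)+\Psi(\boldsymbol\theta)+\lambda\sum_{n=1}^N\|\boldsymbol\theta^n\|^2.\tag{1}$$

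A *near-minimizer* is any $\boldsymbol\theta$ with $J(\boldsymbol\theta)\le2\inf J$.

The penalty of [1] is

$$\Psi(\boldsymbol\theta)=\rho\sum_{n=1}^N\sum_{x\in\mathcal D_r}\Big\|s(f_n(x))-\frac1N\sum_{n'=1}^Ns(f_{n'}(x))\Big\|^2.\tag{2}$$

Definition 2 also covers KL divergence, logit matching and hard constraints, on any graph. Without the last term of (1), both generalizing and memorizing networks can drive the objective to zero, so it would not determine what is learned.

**Definition 3.** A private input is *$\delta$-exposed* if its distance from $\mathcal D_r$ is less than $\delta$. We denote the number of $\delta$-exposed inputs, over all devices, by $E_\delta$.

Finally, let $\tilde x=(x,1)$, and let $\mathcal F_H$ be the class of functions

$$f(x)=A_L(\cdots(A_2(A_1\tilde x)_+)_+\cdots)_+\quad\text{with}\quad\prod_{l=1}^L\|A_l\|_F^2\le H,\tag{3}$$

with hidden layers of any size. This class can be learned from $O(H)$ examples (Lemma 11). A function in $\mathcal F_H$ *fits* a device if it has a representation (3) whose layers are no larger than those of the device.

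Throughout, $\varepsilon\in(0,1/2)$ is fixed. The letter $C$ denotes sufficiently large constants that depend only on $K$, $L$ and $\varepsilon$, and may change between occurrences.

## 3 Effective Sample Size of Distributed Distillation

Our main theorem bounds what the devices can learn. It is proved in Section 10 of the Appendix.

**Theorem 4.** *With probability at least $1-2^{-d}$ over the private inputs, the following holds simultaneously for all labels, reference datasets, agreement penalties, $\lambda>0$ and $0<\delta\le\sigma/8$. Let*

$$H=C\,(m+E_\delta)\,\delta^{-4}\Lambda^3\log^2(e+m/\lambda),\tag{4}$$

*and assume that every device has width at least $H$. Then, for every near-minimizer of (1):*

1. *All but at most $\varepsilon N$ devices have $f_n\in\mathcal F_H$.*
2. *For every distribution $P$, one device that approximately minimizes the empirical loss over $\mathcal F_H$ on $\lceil CH\rceil$ fresh examples from $P$ obtains $\hat f$ with*

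$$\mathbb E\{\mathcal R(\hat f)\}\le\frac1N\sum_{n=1}^N\mathcal R(f_n)+\varepsilon.$$

The reference dataset may be designed with full knowledge of the private data. If instead it is independent of the private inputs, then a union bound gives

$$\mathbb E\{E_\delta\}\le NmQ(\delta/\sigma)^d.\tag{5}$$

For $Q\le2^d$, it follows that $E_{\sigma/8}=0$ with probability at least $1-2^{-d}$. The whole network is then worth $\tilde O(m/\sigma^4)$ examples.

The next theorem shows that both terms in $m+E_\delta$ are needed. By *weight sharing* we mean near-minimization of (1) subject to $\boldsymbol\theta^1=\dots=\boldsymbol\theta^N$, which is the problem that FL and D-SGD address.

**Theorem 5.** *Let the examples be i.i.d. from $P$. Assume that some $f^*\in\mathcal F_H$, with $H\ge1$, fits every device and has margin 1 almost surely. Assume that the first $j$ inputs of every device are within distance $\delta\ge0$ of $\mathcal D_r$. Use the penalty (2) with $\rho\ge1$, and let $\lambda=(Nm)^{-2}$. If*

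$$\max\{m,\ \min\{Nj,\ \delta^{-2}\}\}\ge CH\Lambda^2,\tag{6}$$

*then near-minimizers satisfy $\mathbb E\{\frac1N\sum_n\mathrm{err}(f_n)\}\le\varepsilon$. Weight sharing satisfies the same bound if $Nm\ge CH\Lambda^2$.*

In particular, if $\mathcal D_r$ consists of exact copies of $E=Nj$ private inputs, then the devices learn every such target with $H\le(m+E)/(C\Lambda^2)$. For constant $\sigma$, this matches (4) up to logarithmic factors.

### 3.1 Comparison with Federated Learning and Distributed-SGD

Together, these theorems separate distillation from weight sharing and give the size of the reference dataset that closes the gap.

**Theorem 6.** *Let $K=2$ and $\Gamma=N/(C\Lambda^{12})$, and assume that $\Gamma\ge8^4$. Let all devices have the same architecture, of width at least $Nm$. There is a distribution $P$ with noiseless labels and $\sigma$-spread inputs, where $\sigma^{-2}=O(\Lambda)$, such that for i.i.d. private data:*

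1. *Weight sharing with $\lambda=(Nm)^{-2}$ has expected soft error at most $\varepsilon$.*
2. *With probability at least $1-2^{-d}$, for every reference dataset with $E_{\sigma/8}\le\Gamma m$, every agreement penalty and every $\lambda\ge(Nm)^{-2}$, all near-minimizers satisfy*
$$\frac1N\sum_{n=1}^N\mathrm{err}(f_n)\ge\frac12-\varepsilon.\tag{7}$$
3. *If $\mathcal D_r$ is independent of the private data and $Q\le\Gamma^{d/4}/N^2$, then (7) holds for the same penalties and $\lambda$ with probability at least $1-2^{-d}-1/N$.*
4. *There is a fixed reference dataset with $Q\le(9Nm)^{d/2}$ for which the objective of Theorem 5 gives expected average soft error at most $\varepsilon$.*

By part 2, distillation cannot beat a coin toss by more than $\varepsilon$ unless it exposes a $1/\mathrm{polylog}(Nm)$ fraction of all private inputs. For $N\ge m$, parts 3 and 4 show that the smallest adequate data-independent reference dataset has size $N^{\Theta(d)}$. The dataset in part 4 is a covering code of $\mathcal B$, so it succeeds by containing a near-copy of every possible input.

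| Method | Effective sample size, up to logarithms |
|---|---|
| One device alone | $m$ |
| Distillation, independent reference dataset with $Q\le2^d$ | $m$ |
| Distillation, $E$ private inputs copied to $\mathcal D_r$ | $m+E$ |
| Distillation, covering code of radius $(Nm)^{-1/2}$ | $Nm$ |
| Weight sharing | $Nm$ |

## 4 Memorization Analysis

This section presents the three lemmas behind Theorem 4. Their proofs are in the Appendix. The plan is to build a cheap solution in which all devices memorize the exposed examples, and each device hides its remaining examples from $\mathcal D_r$. No near-minimizer can cost much more than this solution.

Let $q=\lfloor d/\log_2(2Nm+1)\rfloor$, so that $q\ge2$. We call points $x_1,\dots,x_p$ *$\delta$-dissociated* if

$$\Big\|\sum_{j=1}^pv_jx_j\Big\|\ge\delta\|v\|\quad\text{for all }v\in\mathbb Z^p\text{ with }\|v\|_1\le q.\tag{8}$$

This property passes to subsets and to smaller $\delta$. It implies that any two of the points are at least $\sqrt2\,\delta$ apart.

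**Lemma 7.** *With probability at least $1-2^{-d}$, the $Nm$ private inputs are $\sigma/8$-dissociated.*

The next lemma is the core of the analysis. It builds a *filter* that responds near a given set and is exactly zero away from it. The squared norm of the filter is nearly linear in the size of the set, whereas adding one bump per point gives a quadratic bound.

**Lemma 8.** *Let $S\subset\mathcal B$ be a $\delta$-dissociated set of $p\le Nm$ points, with $\delta\le1$. Put*

$$\tau=\frac{\delta}{\sqrt{32\log(400Nm)}},\qquad V=C(p+d)\delta^{-4}\Lambda^3.$$

*There is a scalar function $h_S(x)=(A_2(A_1\tilde x)_+)_+$, where $A_1$ has at most $V$ rows, $\|A_1\|_F^2\le2$ and $\|A_2\|_F^2\le V$, such that for all $x\in\mathcal B$:*

1. *$h_S(x)\ge1$ if $\mathrm{dist}(x,S)\le\tau$.*
2. *$h_S(x)=0$ if $\mathrm{dist}(x,S)\ge\delta$.*

The usual Fourier representation of a sum of Gaussian bumps weights the frequency $w$ by $Z(w)=\sum_je^{-\mathrm i\langle w,x_j\rangle}$. We weight it by $|Z|^{2r}Z$ instead. This favors neurons that serve many points at once and saves a factor of about $\sqrt r$ in norm. It also creates spurious bumps at points such as $x_1+x_2-x_3$. A counting argument shows that each spurious bump is low, and (8) keeps them from overlapping. Hence, one more ReLU removes them all.

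The last lemma turns a cheap solution into a bound on all near-minimizers.

**Lemma 9.** *Let $H\ge1$ and $U=\log(e+m/\lambda)$. Suppose that $f_1^\circ,\dots,f_N^\circ\in\mathcal F_H$ coincide on $\mathcal D_r$, and that each $f_n^\circ$ fits device $n$ and has margin 1 on $\mathcal D_n$. Then every near-minimizer has $J(\boldsymbol\theta)\le CN\lambda(U^2H)^{1/L}$, and $f_n\in\mathcal F_{CU^2H}$ for all but at most $\varepsilon N$ devices.*

## 5 Training without Weight Decay

One might hope to avoid the ceiling by dropping weight decay or by stopping early. We show that neither helps in the kernel regime.

Let $f_n(x)=\boldsymbol\theta^n\phi_n(x)$, where $\phi_n$ maps into the unit ball of a Hilbert space and $\boldsymbol\theta^n$ has $K$ rows in that space. Let $\iota(x)=(x,\sqrt{1-\|x\|^2})$. We assume that for some $\alpha>0$ and every $n$,

$$\langle\phi_n(x),\phi_n(x')\rangle-\alpha e^{-\|\iota(x)-\iota(x')\|}\quad\text{is a positive semidefinite kernel on }\mathcal B.\tag{9}$$

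The normalized neural tangent kernel of a ReLU network with input $\iota(x)$ and unit bias scale satisfies (9), with $\alpha$ depending only on the depth. Indeed, both kernels have positive Maclaurin coefficients of exact order $j^{-3/2}$ in the inner product [16]. Different devices may have different kernels.

We run Algorithm 1 of [1] with one change: the distillation loss is the cross-entropy, as in [3, 4], rather than the squared distance. Let $W=\{w_{n,n'}\}$ be doubly stochastic and let $\beta>0$. Start from $\boldsymbol\theta_0^n=0$ and uniform probability vectors $z_0^n(x)$. Write $s_t^n(x)=s(\boldsymbol\theta_t^n\phi_n(x))$ and $\gamma_t=2\eta_t\beta Q/(Nb)$. Given private batches $\mathcal S_t^n\subseteq\mathcal D_n$ and a common batch $\mathcal S_t^r\subseteq\mathcal D_r$ of size $b$, the updates are

$$\boldsymbol\theta_{t+1}^n=\boldsymbol\theta_t^n-\frac{\eta_tm}{|\mathcal S_t^n|}\sum_{(x,y)\in\mathcal S_t^n}(s_t^n(x)-e_y)\phi_n(x)^T-\gamma_t\sum_{x\in\mathcal S_t^r}(s_t^n(x)-z_t^n(x))\phi_n(x)^T,\tag{10}$$

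$$z_{t+1}^n(x)=\sum_{n'=1}^Nw_{n',n}z_t^{n'}(x)-2\beta\eta_t(z_t^n(x)-s_t^n(x))\quad\text{for }x\in\mathcal S_t^r.\tag{11}$$

The other values $z_t^n(x)$ are unchanged.

**Theorem 10.** *Assume (9), and let $\mathcal D_r$ be independent of the private inputs. Let $0\le\eta_t\le\min\{\frac1{2m},\frac N{4\beta Q},\frac{\min_nw_{n,n}}{2\beta}\}$. With probability at least $1-3/(Nm)^2$, for all labels, all batch sequences and all $T$,*

$$\frac1N\sum_{n=1}^N\|\boldsymbol\theta_T^n\|^2\le\frac{Cm}{\alpha\sigma}(NmQ)^{8/d}\sqrt{\log(NmQ)}\,\log^2\Big(e+m\sum_{t<T}\eta_t\Big).\tag{12}$$

Linear models with squared norm at most $H$ are also learnable from $O(H)$ examples. Hence, part 2 of Theorem 4 carries over with the same proof, using the union of the devices' model classes when there are a bounded number of distinct kernels. If $N$, $Q$ and $T$ are polynomial in $m$, then every iterate is worth $\tilde O(m/(\alpha\sigma))$ examples.

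## 6 Conclusions

Agreement on a reference dataset does not pool private data in high dimension. For deep ReLU networks with weight decay, its effective sample size is $m+E$ up to logarithmic factors. Matching weight sharing with a data-independent reference dataset requires exponentially many points, however they are designed.

These results have limits. The constants are large and grow exponentially with the depth, so the results are consistent with the gains reported in [1] for up to 16 devices. Theorem 4 concerns near-minimizers, and the trajectory of SGD outside the kernel regime remains open. Our lower bounds concern soft-decisions, and do not exclude information in the ordering of nearly tied logits. Finally, they do not apply to methods that rebuild the models from the public data, such as [7]. Our analysis suggests that this rebuilding step is what allows such methods to scale.

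## Broader Impact

Distillation is often presented as a way to collaborate without disclosure. For objectives of the form (1), our results tie large gains to reference points that lie close to private inputs. Systems that synthesize or select their reference data using private information should therefore be audited for near-copies.

---

# Appendix

## 7 Proof of Lemma 7

*Proof.* Let $\mathsf M(X)$ be the essential supremum of the density of $X$. By [17, Theorem 1], independent random vectors in $\mathbb R^d$ satisfy

$$\mathsf M\Big(\sum_jX_j\Big)^{-2/d}\ge\frac1e\sum_j\mathsf M(X_j)^{-2/d}.$$

Enumerate the private inputs as $x_1,\dots,x_{Nm}$ and fix $v\ne0$. Since $v_jx_j$ is $|v_j|\sigma$-spread when $v_j\neq0$, the sum $\sum_jv_jx_j$ is $(\sigma\|v\|/\sqrt e)$-spread. Therefore

$$\Pr\Big(\Big\|\sum_jv_jx_j\Big\|<\frac\sigma8\|v\|\Big)\le\Big(\frac{\sqrt e}8\Big)^d\le4^{-d}.$$

Every integer vector with $\|v\|_1\le q$ is a sum of $q$ elements of $\{0,\pm e_1,\dots,\pm e_{Nm}\}$. There are thus at most $(2Nm+1)^q\le2^d$ such vectors, and a union bound completes the proof. $\square$

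## 8 Proof of Lemma 8

*Proof.* If $S$ is empty, take $h_S=0$. Otherwise let $S=\{x_1,\dots,x_p\}$, write $Xv=\sum_jv_jx_j$, and set

$$k=8\delta^{-2}\log(400Nm),\qquad r=\min\Big\{\Big\lfloor\frac p{400}\Big\rfloor,\Big\lfloor\frac{q-2}4\Big\rfloor\Big\}.$$

Note that $\tau^2=1/(4k)$.

**Step 1: a sum of bumps.** Let $w\sim\mathcal N(0,kI_d)$ and $Z=\sum_je^{-\mathrm i\langle w,x_j\rangle}$. With the counts $a(v)$ and $a_0$ of Lemma 12, we have $|Z|^{2r}Z=\sum_va(v)e^{-\mathrm i\langle w,Xv\rangle}$. For $x\in\mathbb R^d$ define

$$g_0(x)=\frac1{a_0}\mathbb E\big\{|Z|^{2r}Ze^{\mathrm i\langle w,x\rangle}\big\}=\sum_v\frac{a(v)}{a_0}e^{-k\|x-Xv\|^2/2}.\tag{13}$$

By Lemma 12, the coefficient $a(v)/a_0$ is 1 for the standard basis vectors and at most $0.01$ for all other $v$.

Among the vectors with $a(v)>0$, let $v^*$ minimize $\|x-Xv\|$. Any other such $v$ has $\|v-v^*\|_1\le4r+2\le q$. The triangle inequality and (8) then give

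$$\|x-Xv\|\ge\tfrac12\|X(v-v^*)\|\ge\tfrac\delta2\|v-v^*\|.$$

Hence, the terms with $v\ne v^*$ contribute at most

$$\sum_{u\in\mathbb Z^p\setminus\{0\}}e^{-k\delta^2\|u\|^2/8}\underset{(a)}{\le}\Big(1+\frac3{400Nm}\Big)^p-1\underset{(b)}{\le}0.01,$$

where (a) uses $\sum_{j\in\mathbb Z}t^{j^2}\le1+3t$ for $0<t\le1/3$, and (b) uses $p\le Nm$. Writing $\Delta=\mathrm{dist}(x,S)$, we conclude that

$$e^{-k\Delta^2/2}\le g_0(x)\le\max\{e^{-k\Delta^2/2},0.01\}+0.01.\tag{14}$$

Summing (13) over $x\in S$ also gives

$$\mathbb E\{|Z|^{2r+2}\}=a_0\sum_{j=1}^pg_0(x_j)\le1.01\,pa_0.\tag{15}$$

**Step 2: damping the oscillations.** Let $\xi\sim\mathcal N(1,\tau^2)$, and define $g(x)=\mathbb E\{g_0(\xi x)\}$ for $x\in\mathcal B$. If $\|x-x_j\|\le\tau$, then (14) and Jensen's inequality give

$$g(x)\ge\exp\Big(-\frac k2\big(\|x-x_j\|^2+\tau^2\|x\|^2\big)\Big)\ge e^{-1/4}>0.75.\tag{16}$$

Now let $\mathrm{dist}(x,S)\ge\delta$. When $|\xi-1|\le\delta/2$ we have $\mathrm{dist}(\xi x,S)\ge\delta/2$, so $g_0(\xi x)\le0.02$. By Chebyshev's inequality, the complementary event has probability at most $1/(k\delta^2)\le1/47$. Therefore

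$$g(x)\le0.02+1.01/47<0.05.\tag{17}$$

**Step 3: a ReLU representation.** Let $\psi(t)=\mathbb E\{e^{\mathrm i\xi t}\}=e^{\mathrm it-\tau^2t^2/2}$. Integration by parts gives $\psi(t)=\int_{\mathbb R}\psi''(u)(t-u)_+\,du$. Since $g$ is real,

$$g(x)=\frac1{a_0}\mathbb E\int_{\mathbb R}\mathrm{Re}\big(|Z|^{2r}Z\,\psi''(u)\big)\,(\langle w,x\rangle-u)_+\,du.$$

Normalizing the vectors $(w,-u)$, we can write

$$g(x)=V_0\,\mathbb E\{\zeta\langle\omega,\tilde x\rangle_+\}$$

for a random pair $(\zeta,\omega)$ consisting of a sign and a unit vector. The total mass $V_0$ satisfies

$$
\begin{aligned}
V_0&\le\frac1{a_0}\mathbb E\Big\{|Z|^{2r+1}\int|\psi''(u)|(\|w\|+|u|)\,du\Big\}\\
&\underset{(a)}{\le}\frac{C\sqrt k}{a_0}\,\mathbb E\big\{|Z|^{2r+1}(\|w\|+\sqrt k)\big\}\\
&\underset{(b)}{\le}Ck\sqrt{d+2r}\;p\,(pa_0)^{-\frac1{2r+2}}
\underset{(c)}{\le}Ck\sqrt{\frac{dp}{r+1}}.
\end{aligned}\tag{18}
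$$

Inequality (a) uses $|\psi''(u)|\le(2+\tau^2u^2)e^{-\tau^2u^2/2}$ and $1/\tau=2\sqrt k$. Inequality (b) is Hölder's inequality together with (15) and

$$\mathbb E\{\|w\|^{2r+2}\}=k^{r+1}d(d+2)\cdots(d+2r)\le(k(d+2r))^{r+1}.$$

Inequality (c) uses part 1 of Lemma 12 and $r\le d$.

By the choice of $r$, we have $r+1\ge\min\{p/400,q/8\}$. Moreover, $q\ge d/(C\Lambda)$. Hence

$$V_0^2\le Ck^2(d+p\Lambda)\le C(p+d)\delta^{-4}\Lambda^3.\tag{19}$$

**Step 4: finite width.** Draw $\nu=\lceil3200V_0^2\rceil$ independent copies $(\zeta_j,\omega_j)$, and let

$$\hat g(x)=\frac{V_0}\nu\sum_{j=1}^\nu\zeta_j\langle\omega_j,\tilde x\rangle_+.$$

Symmetrization and the contraction inequality [18, Theorem 4.12] each cost a factor of 2. With independent uniform signs $\epsilon_j$, they give

$$\mathbb E\sup_{x\in\mathcal B}|\hat g(x)-g(x)|\le\frac{4V_0}\nu\,\mathbb E\sup_{x\in\mathcal B}\Big|\Big\langle\sum_j\epsilon_j\omega_j,\tilde x\Big\rangle\Big|\le\frac{4\sqrt2\,V_0}{\sqrt\nu}\le0.1.$$

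Fix a draw with uniform error at most $0.1$, and put $h_S=(3\hat g-\frac12)_+$. Then (16) and (17) give the two required properties.

Finally, let $A_1$ have the rows $\omega_j/\sqrt\nu$ and $(0,\dots,0,1)$. Let $A_2$ have the corresponding entries $3V_0\zeta_j/\sqrt\nu$ and $-1/2$. Then $A_1$ has $\nu+1$ rows, $\|A_1\|_F^2=2$ and $\|A_2\|_F^2=9V_0^2+1/4$. The size bounds follow from (19). $\square$

## 9 Proof of Lemma 9

*Proof.* We have $Uf_n^\circ\in\mathcal F_{U^2H}$. By part 2 of Lemma 11, device $n$ can compute this function with squared parameter norm at most $L(U^2H)^{1/L}$. At these parameters $\Psi=0$, and the private loss of each device is at most $Kme^{-U}\le K\lambda$. Since $U^2H\ge1$, every near-minimizer satisfies

$$\lambda\sum_{n=1}^N\|\boldsymbol\theta^n\|^2\le J(\boldsymbol\theta)\le2(K+L)N\lambda(U^2H)^{1/L}.$$

By Markov's inequality, all but at most $\varepsilon N$ devices have $\|\boldsymbol\theta^n\|^2\le2\varepsilon^{-1}(K+L)(U^2H)^{1/L}$. Part 1 of Lemma 11 places their functions in $\mathcal F_{CU^2H}$. $\square$

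## 10 Proof of Theorem 4

*Proof.* We work on the event of Lemma 7, which depends only on the private inputs. On this event they are $\delta$-dissociated for every $\delta\le\sigma/8$.

Let $S_c$ be the set of $\delta$-exposed inputs with label $c$, over all devices. Let $S_c^n$ be the set of unexposed inputs of device $n$ with label $c$. Using the filters of Lemma 8, define

$$f_n^\circ(x)=\big(h_{S_c}(x)+h_{S_c^n}(x)\big)_{c=1}^K.\tag{20}$$

We check the three conditions of Lemma 9.

*Agreement.* Every reference point is at distance at least $\delta$ from $S_c^n$. Hence, $h_{S_c^n}$ vanishes on $\mathcal D_r$, and the functions $f_n^\circ$ coincide there.

*Margin.* Let $(x,y)\in\mathcal D_n$. Then $x\in S_y\cup S_y^n$, so the logit of $y$ is at least 1. For $c\ne y$, all points of $S_c\cup S_c^n$ are at distance at least $\sqrt2\,\delta$ from $x$, so the logit of $c$ is zero.

*Size.* Each set has at most $m+E_\delta$ points, and $d\le m$. Thus Lemma 8 applies with $V=C(m+E_\delta)\delta^{-4}\Lambda^3$. Place the $2K$ filters in parallel in the first two layers. Pass their nonnegative outputs through $L-3$ identity layers, and add them in pairs in the last layer. The first hidden layer has at most $2KV$ units, and the product of the squared Frobenius norms is at most $4K\cdot2KV\cdot(2K)^{L-2}$. So $f_n^\circ\in\mathcal F_{CV}$, and it fits device $n$.

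Apply Lemma 9 with $\varepsilon'=\varepsilon/(2+\log K)$ in place of $\varepsilon$. It shows that all but at most $\varepsilon'N$ devices have $f_n\in\mathcal F_H$, with $H$ as in (4). This proves part 1.

For part 2, let $\mathcal R^*=\inf_{f\in\mathcal F_H}\mathcal R(f)$. The zero function shows that $\mathcal R^*\le\log K$. Since the loss is nonnegative,

$$\frac1N\sum_{n=1}^N\mathcal R(f_n)\ge(1-\varepsilon')\mathcal R^*\ge\mathcal R^*-\varepsilon'\log K.$$

Let $\hat f$ minimize the average loss over $\mathcal F_H$, to within $\varepsilon'$, on $\lceil CH\rceil$ fresh examples. Part 4 of Lemma 11 gives $\mathbb E\{\mathcal R(\hat f)\}\le\mathcal R^*+2\varepsilon'$. Combining the two bounds proves part 2. $\square$

## 11 Proof of Theorem 5

*Proof.* Let $\varepsilon'=\varepsilon/7$, and apply Lemma 9 with $\varepsilon'$ and $f_n^\circ=f^*$. Here $U\le C\Lambda$. Therefore all but at most $\varepsilon'N$ devices have $f_n\in\mathcal F_{H'}$, where $H'=CH\Lambda^2$. Call these devices *good*.

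If the constant in (6) is large enough, then $U^2H\le Nm$ and

$$J(\boldsymbol\theta)\le CN(Nm)^{-2}(Nm)^{1/3}\le C(Nm)^{-2/3}\le\varepsilon'^2.$$

Since $1-s_y(u)\le\ell(u,y)$, each device has soft error at most $\varepsilon'$ on each of its own examples. Since $\rho\ge1$, the soft-decisions of any two devices differ by at most $2\varepsilon'$ at each reference point.

First suppose that $m\ge CH\Lambda^2$. Apply part 4 of Lemma 11 to each private dataset. The expected average soft error is at most $2\varepsilon'+C\sqrt{H'/m}\le\varepsilon$.

Now suppose that $\min\{Nj,\delta^{-2}\}\ge CH\Lambda^2$. Let $n$ and $n'$ be good. Let $(x,y)$ be one of the first $j$ examples of $n'$, and let $x'\in\mathcal D_r$ be within distance $\delta$ of $x$. Then

$$
\begin{aligned}
1-s_y(f_n(x))&\le\varepsilon'+\|s(f_n(x))-s(f_{n'}(x))\|\\
&\underset{(a)}{\le}\varepsilon'+\|s(f_n(x'))-s(f_{n'}(x'))\|+2\delta\sqrt{H'}\le4\varepsilon',
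\end{aligned}
$$

where (a) uses part 3 of Lemma 11 and the fact that $s$ is 1-Lipschitz.

The first $j$ examples of all devices form an i.i.d. sample of size $Nj$. At most an $\varepsilon'$ fraction of it belongs to devices that are not good. Hence, every good device has empirical soft error at most $5\varepsilon'$ on this sample. By part 4 of Lemma 11, the expected average soft error is at most $6\varepsilon'+C\sqrt{H'/(Nj)}\le\varepsilon$.

Under weight sharing, the parameters used in the proof of Lemma 9 are still feasible. The common function therefore lies in $\mathcal F_{H'}$ and has soft error at most $\varepsilon'$ on all $Nm$ examples. Part 4 of Lemma 11 completes the proof. $\square$

## 12 Proof of Theorem 6

*Proof.* Let $M=\lfloor Nm/(C_1\Lambda^5)\rfloor$ for a large constant $C_1$. The assumption on $\Gamma$ ensures that $M\ge m\ge d$. Applying Lemma 7 to uniform points in $\frac12\mathcal B$, we obtain $\frac1{16}$-dissociated centers $o_1,\dots,o_M\in\frac12\mathcal B$. Let $\sigma$ be the radius $\tau$ of Lemma 8 for $\delta=1/16$, so that $\sigma^{-2}\le C\Lambda$.

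Identify the two classes with $\pm1$. For $\epsilon\in\{\pm1\}^M$, define $P_\epsilon$ as follows. Draw $j$ uniformly from $\{1,\dots,M\}$ and $u$ uniformly from $\sigma\mathcal B$, and output $(o_j+u,\epsilon_j)$. The input lies in $\mathcal B$ and is $\sigma$-spread. The balls around the centers are disjoint, so the labels are noiseless.

*Every $P_\epsilon$ is learnable.* For each class, use the filter of its centers as its logit. An input is within $\sigma$ of its own center, and at distance at least $\sqrt2/16-\sigma\ge1/16$ from all other centers. We thus obtain a function in $\mathcal F_{CM\Lambda^3}$ with margin 1 and width at most $CM\Lambda^3\le Nm$. For large $C_1$, Theorem 5 gives part 1.

The ball $\mathcal B$ has a $\delta$-net with at most $(3/\delta)^d$ points. Use this net as $\mathcal D_r$, with $\delta=(Nm)^{-1/2}$. Theorem 5 with $j=m$ then gives part 4.

*Some $P_\epsilon$ is hard for small norms.* Let $\varphi=s_{+1}-s_{-1}$. Under $P_\epsilon$,

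$$\mathrm{err}(f)=\frac12-\frac1{2M}\sum_{j=1}^M\epsilon_j\,\mathbb E_u\{\varphi(f(o_j+u))\}.$$

Let $\epsilon$ be uniform, and move $\mathbb E_u$ outside the supremum. Part 4 of Lemma 11 gives

$$\mathbb E_\epsilon\sup_{f\in\mathcal F_{H_0}}\Big(\frac12-\mathrm{err}(f)\Big)\le C\sqrt{H_0/M}.$$

Take $H_0=M/C_2$ for a large constant $C_2$. Then for some $\epsilon$, every $f\in\mathcal F_{H_0}$ has $\mathrm{err}(f)\ge(1-\varepsilon)/2$. Let $P$ be this $P_\epsilon$.

*Distillation stays in $\mathcal F_{H_0}$.* For part 2, take $\delta=\sigma/8$. For part 3, take $\delta=\sigma\Gamma^{-1/4}\le\sigma/8$. In the latter case (5) gives $\mathbb E\{E_\delta\}\le m/N$, so $E_\delta\le m$ with probability at least $1-1/N$. In both cases

$$(m+E_\delta)\delta^{-4}\le2\cdot8^4\,\Gamma m\sigma^{-4}.$$

Since $\lambda\ge(Nm)^{-2}$, the quantity (4) is at most $C_3\Gamma m\Lambda^7$, where $C_3$ does not depend on the constant in the definition of $\Gamma$. Choosing that constant large enough gives $C_3\Gamma m\Lambda^7\le H_0\le Nm$. Hence, Theorem 4 applies, and the average soft error is at least $(1-\varepsilon)^2/2\ge1/2-\varepsilon$. $\square$

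## 13 Proof of Theorem 10

*Proof.* We first construct a hidden memorizer for each device. Then we use a Lyapunov function to keep the iterates near it.

**Step 1: the memorizer.** We use the identity

$$e^{-u}=\int_0^\infty e^{-tu^2}d\mu(t)\quad(u\ge0),\qquad d\mu(t)=\frac{t^{-3/2}e^{-1/(4t)}}{2\sqrt\pi}\,dt.$$

Put $\zeta=(NmQ)^{-8}$, $\delta=\sigma\zeta^{1/d}$ and $k=\delta^{-2}\log(1/\zeta)\ge1$. Then $\mu_k=\mu([k,\infty))\ge1/(C\sqrt k)$. Define the kernel

$$\kappa(x,x')=\frac1{\mu_k}\int_k^\infty e^{-t\|\iota(x)-\iota(x')\|^2}d\mu(t),$$

and let $\chi$ be its feature map. We have $\kappa(x,x)=1$ and $0\le\kappa(x,x')\le e^{-k\|x-x'\|^2}$. Hence, independent $\sigma$-spread inputs satisfy

$$\mathbb E\{\kappa(x,x')^2\}\le(\delta/\sigma)^d+e^{-2k\delta^2}\le2\zeta.$$

Condition on $\mathcal D_r$, and let $\Pi$ be the orthogonal projection onto the span of $\chi(\mathcal D_r)$. Let $x$ be a private input, $x'$ an independent copy of it, and $\Sigma=\mathbb E\{\chi(x)\chi(x)^T\}$. Since $\Pi$ has rank at most $Q$,

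$$\mathbb E\{\|\Pi\chi(x)\|^2\}=\mathrm{tr}(\Pi\Sigma)\le\sqrt Q\,\|\Sigma\|_F=\sqrt{Q\,\mathbb E\{\kappa(x,x')^2\}}\le\sqrt{2Q\zeta}.$$

It follows that

$$Y=\sum_{n=1}^N\Big(\sum_{i\ne j}\kappa(x_i^n,x_j^n)+\sum_i\|\Pi\chi(x_i^n)\|^2\Big)$$

has mean at most $Nm^2\sqrt{2Q\zeta}\le\sqrt2/(Nm)^2$. Thus $Y\le1/2$ with probability at least $1-3/(Nm)^2$. On this event, the Gram matrix of $\{(I-\Pi)\chi(x_i^n)\}_{i=1}^m$ is at least $I/2$, for every $n$.

Fix $T$ and let $U=\log(e+m\sum_{t<T}\eta_t)$. Interpolating in the span of these vectors gives a function that vanishes on $\mathcal D_r$ and equals $Ue_{y_i^n}$ at each $x_i^n$. Its squared norm for the kernel $\kappa$, summed over the $K$ outputs, is at most $2mU^2$.

By (9), the kernel of device $n$ dominates $\alpha\mu_k\kappa$. Passing to a dominating kernel preserves membership in the reproducing kernel Hilbert space and does not increase the norm [19]. Therefore device $n$ computes this function with parameters $\boldsymbol\theta_\circ^n$ such that

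$$\|\boldsymbol\theta_\circ^n\|^2\le\frac{2mU^2}{\alpha\mu_k}\le\frac{CmU^2}{\alpha\sigma}(NmQ)^{8/d}\sqrt{\log(NmQ)}.\tag{21}$$

**Step 2: the Lyapunov function.** Let $G(z)\ge0$ be the KL divergence of $z$ from the uniform vector, and define

$$\Phi_t=\frac12\sum_{n=1}^N\|\boldsymbol\theta_t^n-\boldsymbol\theta_\circ^n\|^2+\frac Q{Nb}\sum_{n=1}^N\sum_{x\in\mathcal D_r}G(z_t^n(x)).$$

Fix $n$ and $t$ and drop these indices. Let $\boldsymbol g$ and $\boldsymbol g'$ be the private and reference terms subtracted in (10). Then $\frac12\|\boldsymbol\theta-\boldsymbol\theta_\circ\|^2$ increases by at most

$$\big(\|\boldsymbol g\|^2-\langle\boldsymbol g,\boldsymbol\theta-\boldsymbol\theta_\circ\rangle\big)+\big(\|\boldsymbol g'\|^2-\langle\boldsymbol g',\boldsymbol\theta-\boldsymbol\theta_\circ\rangle\big).$$

Let $\bar\ell$ be the average loss on the private batch. Then

$$\|\boldsymbol g\|^2-\langle\boldsymbol g,\boldsymbol\theta-\boldsymbol\theta_\circ\rangle\underset{(a)}{\le}2\eta^2m^2\bar\ell(\boldsymbol\theta)-\eta m\big(\bar\ell(\boldsymbol\theta)-\bar\ell(\boldsymbol\theta_\circ)\big)\underset{(b)}{\le}\eta mKe^{-U},\tag{22}$$

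where (a) uses Pinsker's inequality and the convexity of $\bar\ell$, and (b) uses $2\eta m\le1$.

For $x\in\mathcal D_r$ we have $\boldsymbol\theta_\circ\phi(x)=0$. Moreover, $\boldsymbol\theta\phi(x)$ differs from $\log s(x)$ by a constant vector, which is orthogonal to $s(x)-z(x)$. Since $\langle s-z,\log s\rangle=G(s)-G(z)+\mathrm{KL}(z\|s)$,

$$\langle\boldsymbol g',\boldsymbol\theta-\boldsymbol\theta_\circ\rangle=\gamma\sum_{x\in\mathcal S^r}\big(G(s(x))-G(z(x))+\mathrm{KL}(z(x)\|s(x))\big).$$

The Cauchy-Schwarz and Pinsker inequalities give $\|\boldsymbol g'\|^2\le2\gamma^2b\sum_{x\in\mathcal S^r}\mathrm{KL}(z(x)\|s(x))$. Since $2\gamma b\le1$,

$$\|\boldsymbol g'\|^2-\langle\boldsymbol g',\boldsymbol\theta-\boldsymbol\theta_\circ\rangle\le-\gamma\sum_{x\in\mathcal S^r}\big(G(s(x))-G(z(x))\big).\tag{23}$$

Because $2\beta\eta_t\le w_{n,n}$, the update (11) is a convex combination of probability vectors. Jensen's inequality and the double stochasticity of $W$ give, for $x\in\mathcal S_t^r$,

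$$\sum_{n=1}^N\big(G(z_{t+1}^n(x))-G(z_t^n(x))\big)\le2\beta\eta_t\sum_{n=1}^N\big(G(s_t^n(x))-G(z_t^n(x))\big).\tag{24}$$

Multiply (24) by $Q/(Nb)$ and sum over $x\in\mathcal S_t^r$. Its right side then cancels the sum over $n$ of the right side of (23). Together with (22), this yields

$$\Phi_T\le\Phi_0+NKe^{-U}m\sum_{t<T}\eta_t\le\frac12\sum_{n=1}^N\|\boldsymbol\theta_\circ^n\|^2+NK.$$

Hence $\sum_n\|\boldsymbol\theta_T^n\|^2\le4\sum_n\|\boldsymbol\theta_\circ^n\|^2+4NK$. Since $\alpha,\sigma\le1$, the bound (12) follows from (21). $\square$

## 14 Auxiliary Lemmas

The first lemma collects standard facts about the classes $\mathcal F_H$.

**Lemma 11.**

1. *A network with parameters $\boldsymbol\theta^n$ computes a function in $\mathcal F_H$ with $H=(1+\|\boldsymbol\theta^n\|^2/L)^L$.*
2. *If $f\in\mathcal F_H$ fits a device, then the device can compute $f$ with squared parameter norm at most $LH^{1/L}$.*
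3. *Every $f\in\mathcal F_H$ is $\sqrt H$-Lipschitz.*
4. *For $x_1,\dots,x_\nu\in\mathcal B$, 2-Lipschitz functions $\varphi_j:\mathbb R^K\to\mathbb R$ and independent uniform signs $\epsilon_j$,*
$$\mathbb E\sup_{f\in\mathcal F_H}\frac1\nu\sum_{j=1}^\nu\epsilon_j\varphi_j(f(x_j))\le C\sqrt{H/\nu}.$$
*Consequently, on $\nu$ i.i.d. examples, the expected supremum over $\mathcal F_H$ of the test value minus the empirical value is at most $C\sqrt{H/\nu}$, for both the cross-entropy and the soft error.*

*Proof.* For part 1, absorb the biases by adding a constant unit to each hidden layer. Then $\sum_l\|A_l\|_F^2=\|\boldsymbol\theta^n\|^2+L-1$, and the AM-GM inequality applies. For part 2, use positive homogeneity to give all layers the same Frobenius norm, and set unused parameters to zero. Part 3 holds because the Frobenius norm bounds the spectral norm.

For part 4, the vector contraction inequality [21] bounds the left side by $2\sqrt2$ times the sum of the Rademacher complexities of the $K$ output coordinates. By [20, Theorem 1], scalar ReLU networks with $\|A_l\|_F\le M_l$ have Rademacher complexity at most

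$$\big(\sqrt{2L\log2}+1\big)\frac{\max_j\|\tilde x_j\|}{\sqrt\nu}\prod_{l=1}^LM_l.$$

After the rescaling of part 2, we may take $M_l=H^{1/(2L)}$. The last claim follows by symmetrization, since both losses are 2-Lipschitz in the logits. $\square$

The second lemma controls the coefficients in (13).

**Lemma 12.** *Let $p\ge1$ and $0\le r\le p/400$ be integers. For $v\in\mathbb Z^p$, let $a(v)$ be the number of tuples $(j_0,\dots,j_r,l_1,\dots,l_r)$ with*

$$v=e_{j_0}+\dots+e_{j_r}-e_{l_1}-\dots-e_{l_r}.$$

*Let $a_0$ be the common value of $a(e_1),\dots,a(e_p)$. Then:*

1. *$pa_0\ge(p(r+1)/e^2)^{r+1}$.*
2. *$a(v)\le a_0/100$ for every $v\notin\{e_1,\dots,e_p\}$.*

*Proof.* For a vector $u$ of $p$ nonnegative integers, write $|u|=\sum_ju_j$ and $u!=\prod_ju_j!$. Let $T_t=\sum_{|u|=t}(u!)^{-2}$. The sum $pa_0=\sum_ja(e_j)$ counts the pairs of $(r+1)$-tuples that are permutations of each other. Therefore

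$$pa_0=((r+1)!)^2\,T_{r+1}.\tag{25}$$

Part 1 follows from $(r+1)!\ge((r+1)/e)^{r+1}$ and $T_{r+1}\ge\binom p{r+1}\ge(p/(r+1))^{r+1}$.

If $r=0$, part 2 is trivial, so let $r\ge1$. We have

$$(t+1)T_{t+1}=\sum_{|u'|=t+1}\sum_{j=1}^p\frac{u_j'}{(u'!)^2}\underset{(a)}{=}\sum_{|u|=t}\frac1{(u!)^2}\sum_{j=1}^p\frac1{u_j+1}\underset{(b)}{\ge}(p-t)T_t,\tag{26}$$

where (a) substitutes $u'=u+e_j$, and (b) holds since $u$ has at least $p-t$ zero coordinates. In particular, $T_0\le T_1\le\dots\le T_{r+1}$.

Suppose that $a(v)>0$ and $v$ is not a standard basis vector. Split $v=v^+-v^-$ into its positive and negative parts. The coordinates of $v$ sum to 1, so $t=|v^-|$ satisfies $1\le t\le r$. Counting tuples by their multiplicity vectors gives

$$a(v)=\sum_{|u|=r-t}\frac{(r+1)!}{(u+v^+)!}\cdot\frac{r!}{(u+v^-)!}\le(r+1)!\,r!\,T_{r-t}\le(r+1)!\,r!\,T_{r-1}.$$

By (25) and two applications of (26),

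$$\frac{a(v)}{a_0}\le\frac{p\,T_{r-1}}{(r+1)T_{r+1}}\le\frac{pr}{(p-r)^2}\le\frac{4r}p\le\frac1{100}.\qquad\square$$
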